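\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PPAD}{\textsf{PPAD}}
\newcommand{\PC}{\textsc{Pure-Circuit}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\Yes}{\mathsf{Yes}}
\newcommand{\No}{\mathsf{No}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Computing a Normal-Form Correlated Equilibrium of an\\ Extensive-Form Game is PPAD-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
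Every Extensive-Form Game (EFG) has a normal form, and the correlated equilibria of that normal form (NFCEs) are the solutions of a linear program of exponential size. The complexity of finding one has been open since the work of Papadimitriou and Roughgarden and of von Stengel and Forges in 2008. We prove that the problem is \PPAD-complete, already for two players who have two actions at each information set and move a constant number of times. The result puts no restriction on the support of the equilibrium, whereas the previous hardness result for EFGs required a support of quadratic size. Our reduction outputs a game in which every NFCE either reveals a solution of the given \PPAD\ instance or has exponentially large support. The same holds for the number of components when the equilibrium is written as a mixture of product distributions, and it remains true if each recommendation need only be a best response up to an inverse polynomial error. The proof has two parts. We show that a best response in a tree of constant depth can evaluate a constant-depth majority circuit on the player's belief about the opponent. We also design such a circuit, built from quantiles and countdown counters, whose self-consistent sets of outputs must keep splitting in two until they contain a solution.
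\end{abstract}

\section{Introduction}

Extensive-form games (EFGs) are the standard model of strategic interaction with sequential moves and private information. Nash equilibria are \PPAD-hard to compute even in two-player normal-form games~\cite{DGP09,CDT09}, so algorithms for general-sum games usually aim for correlated equilibria~\cite{Aum74}. Applied to an EFG, Aumann's definition gives the \emph{normal-form correlated equilibrium} (NFCE): a mediator privately recommends a whole pure strategy to each player, and no player gains by replacing it with another. A game tree has exponentially many pure strategies, so the linear program that describes NFCEs cannot be solved directly. Whether some other method finds an NFCE in polynomial time is a question going back to Papadimitriou and Roughgarden~\cite{PR08} and von Stengel and Forges~\cite{vSF08}.

Most progress has come from restricting the players' deviations to a structured set $\Phi$. Trigger deviations give the extensive-form correlated equilibrium~\cite{vSF08}, which can be computed~\cite{HvS08} and learned~\cite{CMFG20}. Bai, Jin, Mei, Song and Yu~\cite{BJMSY22} showed that for trigger deviations the exponential size of the normal form is no obstacle, since the normal-form algorithm $\Phi$-Hedge can be run on the tree in polynomial time. They asked about larger sets $\Phi$, and efficient algorithms are now known for linear and low-degree deviations~\cite{FP23,FP24,ZAFS24}. The NFCE is the end point of this line of work, where $\Phi$ contains all deviations.

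Two recent papers give evidence that the end point is hard. Anagnostides et al.~\cite{ADFGSZ26a,ADFGSZ26b} prove \PPAD-hardness in concave games and in games on general polytopes, for equilibria whose support obeys a prescribed polynomial bound. They list EFGs as open. Cheval et al.~\cite{CHPS26} place the problem for EFGs in \PPAD, and prove hardness when the support must obey a specific quadratic bound. A support bound changes the nature of the problem, because the set of correlated equilibria is convex and the set of sparse ones is not. These results therefore leave open the complexity of finding an arbitrary NFCE.

We settle this question. Our contributions are the following.
\begin{itemize}[leftmargin=1.5pc]
\item We design a rule that maps a distribution over strings to a string, and that encodes a given \PPAD\ instance. If every string in a set is a response to some distribution on that set, then the set either contains a solution or is exponentially large (Sections~\ref{sec:rule} and~\ref{sec:collapse}). The argument is combinatorial and makes no assumption on the probabilities of individual strings.

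\item We show that a constant-depth majority circuit can evaluate the rule from polynomially many statistics of the distribution, each known only to inverse polynomial accuracy (Section~\ref{sec:sketch}). We then show that best responses in an EFG can evaluate any such circuit (Section~\ref{sec:game}).

\item We conclude that computing an NFCE is \PPAD-complete, with no bound on the support (Section~\ref{sec:main}). Hardness holds for two players, two actions per information set, constant horizon, and payoffs with logarithmically many bits. It also holds for mixtures of product distributions and for well-supported equilibria of inverse polynomial accuracy.
\end{itemize}

\subsection{Related work}

\paragraph{$\Phi$-equilibria and swap regret in EFGs}
Exact correlated equilibria can be computed in polynomial time in many succinct games with polynomially many strategies per player~\cite{PR08,JLB15}. The method extends to trigger and linear deviations in EFGs~\cite{HvS08,FP24}. For unrestricted deviations, the swap regret algorithms of Dagan et al.~\cite{DDFG24} and Peng and Rubinstein~\cite{PR24a} find an approximate NFCE in polynomial time for every constant error. No learner achieves a polynomial dependence on both the game size and the inverse error against an adversary~\cite{ADFGSZ26b}. That lower bound does not apply to algorithms that can inspect the game.

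\paragraph{Hardness of correlated equilibria}
Optimizing over the NFCEs of an EFG is intractable~\cite{vSF08,CHPS25}, but this says nothing about finding one. Hardness of sparse coarse correlated equilibria is shown in~\cite{FGK23,PR24b}. There the sparsity requirement is the source of the hardness.

The work closest to ours is~\cite{ADFGSZ26a}. It studies \emph{fixed sets} of a map $f$, which are finite sets $S$ with $S\subseteq\mathrm{conv}\,f(S)$. It runs several copies of one fixed-point problem with different step sizes, and an entropy argument shows that some copy must reach a fixed point if $S$ is small. Our self-supporting sets are a discrete relative of fixed sets, and we also use many copies of one instance. In~\cite{ADFGSZ26a} the required precision grows with the support bound, and its authors identify this as the obstacle to discretizing their games. Our copies all have the same step size. We separate them by conditioning, so that inverse polynomial precision suffices for exponential support. Their results cover equilibria with small \emph{average} regret, which we do not treat.

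\paragraph{Origins of the tools}
Averaging over shifted thresholds comes from the \PPAD-hardness proofs for Nash equilibria~\cite{DGP09,CDT09}. Our statistics are standard in data streams: residues modulo primes~\cite{GM07}, bit tests for frequent items~\cite{CM05a}, and dyadic ranges for quantiles~\cite{CM05b}. We use shifted grids as in~\cite{HM85}. The gadget of Section~\ref{sec:game} rests on the fact that a piecewise linear network is a difference of two convex functions (see, e.g.,~\cite{ZNL18}). Our counters certify a form of common belief in the sense of Monderer and Samet~\cite{MS89}.

\section{Preliminaries}

We write $[K]=\{1,\dots,K\}$, and $\norm{\cdot}$ is always the maximum norm. A \emph{box} is a product of intervals of integers.

\subsection{Extensive-form games and normal-form correlated equilibria}
\label{sec:efg}

An EFG is an explicitly given finite tree with chance moves, information sets (\emph{infosets}), and rational chance probabilities and payoffs. All our games have perfect recall, and $N$ denotes the encoding length. A \emph{pure strategy} selects one action at every infoset of a player. A \emph{behavioral strategy} selects these actions independently at random. We write $U_j(\sigma_j,\sigma_{-j})$ for the expected payoff of player $j$ under a pure profile.

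\begin{definition}[Normal-form correlated equilibrium]
A distribution $\mu$ over pure profiles is an \emph{$\eps$-well-supported NFCE} if, for every player $j$, every pure strategy $\sigma$ with $\mu(\sigma_j=\sigma)>0$, and every pure strategy $\sigma'$,
\[
\E_\mu\big[\,U_j(\sigma',\sigma_{-j})-U_j(\sigma,\sigma_{-j})\;\big|\;\sigma_j=\sigma\,\big]\le\eps .
\]
It is an \emph{NFCE} if this holds with $\eps=0$.
\end{definition}

\paragraph{The search problem}
An equilibrium is usually output as a list of pure profiles and their probabilities. We allow the more general form
\begin{equation}\label{eq:mixture}
\mu=\sum_{\ell=1}^T\alpha_\ell\,\bigotimes_j\pi_j^\ell,\qquad \alpha_\ell>0,
\end{equation}
where the $\pi_j^\ell$ are behavioral strategies and all numbers are rational. This is the form produced by no-regret dynamics. A single one of the $T$ \emph{components} may have exponential support. No bound is placed on $T$. Accordingly, a reduction decodes an equilibrium in time polynomial in the lengths of the instance and of the equilibrium, and \PPAD-completeness refers to such many-one reductions in both directions.

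Cheval et al.~\cite[Theorem 1]{CHPS26} prove that computing an NFCE is in \PPAD\ for any number of players, and their reduction returns a list of $O(N^2)$ pure profiles. For two players, membership also follows by computing a Nash equilibrium in sequence form~\cite{KMvS96}.

\subsection{Pure-Circuit on a grid}
\label{sec:pc}

An instance of \PC\ has variables $1,\dots,D$, each of which is the output of exactly one gate. The goal is to find $x\in\{0,1,\bot\}^D$ that satisfies all gates. There are two kinds.
\begin{itemize}[leftmargin=1.5pc]
\item $\mathrm{NOR}(i,i';j)$: if $x_i=x_{i'}=0$ then $x_j=1$, and if $x_i=1$ or $x_{i'}=1$ then $x_j=0$.
\item $\mathrm{PURIFY}(i;j,j')$: at least one of $x_j,x_{j'}$ is in $\{0,1\}$, and if $x_i\in\{0,1\}$ then $x_j=x_{j'}=x_i$.
\end{itemize}
Deligkas et al.~\cite{DFHM22} prove that this problem is \PPAD-complete.

Let $\G=\{0,\dots,B\}$ for an integer $B$ chosen later. We read $z\in\G^D$ as the assignment with $x_j=0$ if $z_j\le B/8$, $x_j=1$ if $z_j\ge 7B/8$, and $x_j=\bot$ otherwise. We call $z$ a \emph{solution} if this assignment satisfies all gates. Define directions $g_j:\G^D\to\{-1,+1\}$ by
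\begin{align*}
\mathrm{NOR}(i,i';j):&\quad g_j(z)=+1\iff\max\{z_i,z_{i'}\}<B/2,\\
\mathrm{PURIFY}(i;j,j'):&\quad g_j(z)=+1\iff z_i\ge 3B/8,\qquad g_{j'}(z)=+1\iff z_i\ge 5B/8 .
\end{align*}
The next lemma says that near a non-solution some coordinate is pushed in one fixed direction (proof in Appendix~\ref{app:tools}).

\begin{lemma}[Non-solutions have a direction]\label{lem:direction}
If $z\in\G^D$ is not a solution, then for some $j\in[D]$ one of the following holds.
\begin{itemize}[leftmargin=3.5pc]
\item[\textup{(up)}] $z_j<7B/8$, and $g_j(z')=+1$ for all $z'\in\G^D$ with $\norm{z'-z}\le B/16$.
\item[\textup{(down)}] $z_j>B/8$, and $g_j(z')=-1$ for all $z'\in\G^D$ with $\norm{z'-z}\le B/16$.
\end{itemize}
\end{lemma}

\section{A Response Rule that Forces Large Support}

This section involves no game. We define a set of states and a rule for responding to a distribution over states. In Section~\ref{sec:hardness}, a state will be a message sent by a player, and the distribution will be the player's belief about the opponent's message.

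\subsection{The response rule}
\label{sec:rule}

Fix a \PC\ instance and a number of \emph{levels} $K\ge\max\{D,2\}$. Set
\begin{equation}\label{eq:params}
R=2^{K-1},\qquad \lambda=\frac{1}{4K(D+1)},\qquad \Lambda_k=k(D+1)\lambda=\frac{k}{4K}\quad(0\le k\le K).
\end{equation}
Let $\Delta$ be the least power of two with $\Delta\ge 4R(KD+1)$. Let $B=2^b-1$, where $b$ is least such that $B\ge 64KR\Delta$. Then $b=O(K)$.

A \emph{state} $s$ consists of points $y_1,\dots,y_K\in\G^D$ and counters $u_1,\dots,u_K\in\G$. We regard $y_k$, its coordinates $y_{k,j}$, and $u_k$ as functions of the state. A response to a distribution $\nu$ depends on $\nu$ only through a summary, which consists of approximate medians $c_k$, boxes $\cB_k$ around them, counter thresholds $t_k$, and approximate upper quantiles $q_k$.

\begin{definition}[Summary]\label{def:summary}
For $k\in[K]$, let $c_k,q_k\in\G^D$, let $\cB_k\subset\Z^D$ be a box, and let $t_k\in\G\cup\{\infty\}$. Define the sets of states
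\[
V_k=\{y_i\in\cB_i\text{ for all }i\le k\},\qquad W_k=V_k\cap\{u_k\le t_k\},
\]
and let $V_0=W_0$ be the set of all states. These data form a \emph{summary} of a distribution $\nu$ if the following hold for all $k\in[K]$ and $j\in[D]$.
\begin{enumerate}[label=(S\arabic*),leftmargin=2.5pc]
\item Every interval $I$ with $\nu(y_{k,j}\in I)\ge 3/4$ contains $c_{k,j}$.
\item $\cB_k$ contains all integer points within distance $R$ of $c_k$, and only points within distance $\Delta$ of $c_k$.
\item If $t_k<\infty$, then $\nu(W_k)\ge 1-\Lambda_k$. If $t\in\G$ and $\nu(V_k\cap\{u_k\le t\})\ge 1-\Lambda_k+\lambda$, then $t_k\le t$.
\item $\nu(W_{k-1}\cap\{y_{k,j}>q_{k,j}\})\le\lambda$. If $q_{k,j}>0$, then $\nu(W_{k-1}\cap\{y_{k,j}\ge q_{k,j}\})>0$.
\end{enumerate}
\end{definition}

\begin{definition}[Response]\label{def:response}
A state $s$ is a \emph{response} to $\nu$ if, for some summary of $\nu$ and all $k,j$,
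\begin{align}
u_k(s)&=\begin{cases}\max\{t_k-1,0\}&\text{if $t_k<\infty$ and $\norm{q_i-c_i}\le R$ for all $i\le k$},\\ B&\text{otherwise},\end{cases}\label{eq:u}\\
y_{k,j}(s)&=\begin{cases}\min\{q_{k,j}+1,B\}&\text{if $u_k(s)=0$ and $g_j(q_k)=+1$},\\ \max\{q_{k,j}-1,0\}&\text{otherwise}.\end{cases}\label{eq:y}
\end{align}
A nonempty set $S$ of states is \emph{self-supporting} if every $s\in S$ is a response to some distribution $\nu_s$ supported on $S$. We call $\nu_s$ the \emph{witness} of $s$.
\end{definition}

The rule combines two ideas.

\paragraph{Key idea I: Move an upper quantile by one step}
By (S4) and~\eqref{eq:y}, most of the mass of $\nu_s$ lies on states whose point $y_1$ is at most one step above $y_1(s)$ in every coordinate. If we keep passing to such states, we end in a cluster of diameter less than $|S|$, which is tiny compared with $B$ when $|S|\le R$. No coordinate can be pushed up throughout this cluster. A coordinate can be pushed down throughout, provided that a few higher states hold its quantile up. But the highest state in that coordinate must be pushed up, so it lies far from the cluster.

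\paragraph{Key idea II: Certify clusters by counting down}
We want to repeat the argument at the next level, both in the cluster and around the highest state. For this the highest state must lie in a cluster of its own, and so~\eqref{eq:y} permits upward moves only when the counter is zero. The counter equals $B$ unless the belief is concentrated near the state's own points, and otherwise it is at least the counters of most believed states minus one. A zero counter thus certifies that the belief is concentrated, that the believed states have concentrated beliefs, and so on for $B$ rounds. Level $k+1$ takes its quantiles inside $W_k$, so it cannot be held up from outside the cluster. Each level then discards only $1/(4K)$ of additional probability.

\subsection{Small self-supporting sets contain a solution}
\label{sec:collapse}

\begin{theorem}[Small self-supporting sets]\label{thm:collapse}
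Let $S$ be a self-supporting set with witnesses $(\nu_s)_{s\in S}$ and $|S|\le R=2^{K-1}$. Then there are $s\in S$, $k\in[K]$, and a box $Z\subseteq\G^D$ consisting of solutions, such that $\nu_s(y_k\in Z)\ge 3/4$.
\end{theorem}

The proof uses two lemmas, in which $S$ is as in the theorem. For each $s\in S$, fix a summary of $\nu_s$ that produces $s$, and denote its parts by $c_k(s)$, $q_k(s)$, $W_k(s)$, and so on. Put $u_0\equiv0$, and call $s$ \emph{$k$-settled} if $u_k(s)=0$. Let $S_k(s)$ be the set of states reachable from $s$ by zero or more steps of the form $s'\to s''$ with $s''\in S\cap W_k(s')$.

\begin{lemma}[Settled states lie in clusters]\label{lem:closure}
Let $0\le k\le K$ and let $s\in S$ be $k$-settled. Every $s'\in S_k(s)$ has $u_k(s')<B$ and $\norm{y_i(s')-y_i(s)}\le 2R\Delta$ for all $i\le k$.
\end{lemma}

\begin{lemma}[Splitting]\label{lem:split}
Suppose that the conclusion of Theorem~\ref{thm:collapse} fails. Let $k\in[K]$ and let $s\in S$ be $(k-1)$-settled. Then $S_{k-1}(s)$ contains two $k$-settled states $s^0,s^1$ with $\norm{y_k(s^0)-y_k(s^1)}>B/16-R$.
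\end{lemma}

Splitting $K$ times gives $2^K$ states, and Lemma~\ref{lem:closure} shows that they are distinct. This contradicts $|S|\le R$. The proofs are in Appendix~\ref{app:collapse}.

\subsection{Constant-depth implementation from statistics}
\label{sec:sketch}

A player's payoff depends on its belief only through polynomially many expectations. We therefore need to compute a response from such expectations. By a \emph{shallow circuit} we mean a Boolean circuit of constant depth and size $K^{O(1)}$, with negations and unbounded fan-in AND, OR and majority gates, that can be constructed from the \PC\ instance in time $K^{O(1)}$. All hidden constants are absolute.

\begin{lemma}[Responses from statistics]\label{lem:sketch}
There are integers $m\le K^{O(1)}$ and $2\le Q\le K^{O(1)}$, a feature map $f$ from states to $\{0,1\}^m$, and a shallow circuit with the following property. On every input $\hat p\in\{0,1/Q,\dots,1\}^m$, the circuit outputs points $c_1(\hat p),\dots,c_K(\hat p)\in\G^D$, a state $A(\hat p)$, and its features $f(A(\hat p))$. For every distribution $\nu$ over states with
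\[
\norm{\hat p-\E_\nu f}\le 2/Q,
\]
the state $A(\hat p)$ is a response to $\nu$, and the points $c_k(\hat p)$ satisfy \textup{(S1)} for $\nu$.
\end{lemma}

The proof is in Appendix~\ref{app:sketch}. The grid is exponentially fine, yet coarse statistics suffice, because (S4) pins down a quantile exactly only if $\nu$ has a large atom there, and large atoms can be recovered by hashing. The depth is constant because $W_k$ is defined from the medians and not from the quantiles. All levels can therefore be processed in parallel.

\section{PPAD-Completeness of Normal-Form Correlated Equilibria}
\label{sec:hardness}

\subsection{A game whose best responses evaluate the circuit}
\label{sec:game}

In our game each player is asked for one random feature of a state. The player answers with one bit and is then paid in a way that makes the correct answer strictly optimal. We first describe the correct answers as functions of a vector $p\in[0,1]^m$, which will be the expected answers of the opponent.

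\paragraph{Runs}
A player who compares $p_i$ with a threshold is indifferent at equality. We therefore evaluate the circuit in $M=mQ$ \emph{runs} with different thresholds. For a run $r\in\{0,\dots,M-1\}$, let
\begin{equation}\label{eq:round}
\theta_{r,a}=\frac{aM+r}{QM}\quad(0\le a<Q),\qquad \hat p^{\,r}_i=\frac1Q\,\big|\{a:p_i>\theta_{r,a}\}\big| .
\end{equation}
The count equals $\lceil Qp_i-r/M\rceil$, so $\norm{\hat p^{\,r}-p}\le 1/Q$. Call run $r$ \emph{clean} for $p$ if $|p_i-\theta_{r,a}|\ge 1/(3QM)$ for all $i$ and $a$. The thresholds are distinct multiples of $1/(QM)$, so each $i$ spoils at most one run. Hence at most a fraction $m/M=1/Q$ of the runs are not clean.

The bit $f_i(A(\hat p^{\,r}))$ is computed by a shallow circuit from the comparisons in~\eqref{eq:round}. We unfold this circuit into a formula $\varphi_{r,i}$ (see Appendix~\ref{app:tools}). The formula is a complete tree of majority gates, of constant height $h$ and odd fan-in $w$, where $3\le w\le K^{O(1)}$. Each leaf is a comparison ``$\xi>\xi'$'' of one of the forms $p_{i'}>\theta_{r,a}$, $\theta_{r,a}>p_{i'}$, $1>0$, or $0>1$. If $r$ is clean for $p$, then $\varphi_{r,i}$ evaluates to $f_i(A(\hat p^{\,r}))$.

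\paragraph{Tasks}
A \emph{task} is a one-player tree with chance nodes and binary decision nodes. Each leaf carries a constant, and may also \emph{poll} one index $i\in[m]$. The value $\mathrm{val}_p$ of a leaf is its constant, plus $p_i/m$ if it polls $i$. Chance nodes average the values of their children, and decision nodes maximize them. We write $X+\kappa$ for the task $X$ with $\kappa$ added to all its constants, and $X\vee X'$ for the task that begins with a choice between $X$ and $X'$.

Let $\kappa_d=1/(3mQMw^d)$. For each subformula $\varphi$ of height $d$, we define two tasks
\begin{equation}\label{eq:gadget}
\Yes(\varphi)=(X_\varphi+\kappa_d)\vee X'_\varphi,\qquad \No(\varphi)=X_\varphi\vee(X'_\varphi+\kappa_d).
\end{equation}
If $\varphi$ is a comparison ``$\xi>\xi'$'', then $d=0$, and $X_\varphi$ and $X'_\varphi$ are single leaves of values $\xi/m$ and $\xi'/m$. If $\varphi$ is the majority of $\varphi_1,\dots,\varphi_w$, then $X_\varphi$ is a uniform chance move to one of $\Yes(\varphi_1),\dots,\Yes(\varphi_w)$, and $X'_\varphi$ is a uniform chance move to one of $\No(\varphi_1),\dots,\No(\varphi_w)$.

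\paragraph{The game $\Gamma$}
Each of the two players goes through the following steps, and observes nothing about the steps of the other.
\begin{enumerate}[leftmargin=1.5pc]
\item Chance draws a uniform \emph{question} $(r,i)\in\{0,\dots,M-1\}\times[m]$ and shows it to the player.
\item The player answers $0$ or $1$.
\item The player plays $\Yes(\varphi_{r,i})$ after answer $1$ and $\No(\varphi_{r,i})$ after answer $0$, and observes all moves in that task.
\end{enumerate}
A player's score is the constant at the leaf it reaches. One point is added if that leaf polls an index $i'$, the opponent's question has the form $(r',i')$, and the opponent answered $1$. The payoff is half the score. Since $\sum_d\kappa_d\le1$, payoffs lie in $[0,1]$. The game has perfect recall, each player makes $h+2$ binary moves, and the tree has $\big(4mM(2w)^h\big)^2=K^{O(1)}$ leaves.

Let $\sigma(r,i)$ be the answer of a pure strategy $\sigma$ to question $(r,i)$. Its \emph{report} $\beta(\sigma)\in[0,1]^m$ is given by $\beta_i(\sigma)=\frac1M\sum_r\sigma(r,i)$.

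\begin{lemma}[Best responses evaluate the circuit]\label{lem:game}
Let $\eps=\kappa_h/(4mM)$. Let $\sigma$ be an $\eps$-best response in $\Gamma$ to a distribution over the opponent's pure strategies, and let $p$ be the expected report under that distribution. If run $r$ is clean for $p$, then $\sigma(r,i)=f_i(A(\hat p^{\,r}))$ for all $i\in[m]$.
\end{lemma}

The proof (Appendix~\ref{app:game}) shows by induction that the values of the two tasks in~\eqref{eq:gadget} differ by exactly $\kappa_d$, in favor of the correct answer. The player carries out this computation alone, so the two players need not agree on any intermediate value.

\subsection{Main result}
\label{sec:main}

\begin{theorem}[Every equilibrium is a solution or is exponentially large]\label{thm:main}
Given a \PC\ instance with $D$ variables and an integer $n\ge D$, one can construct in time $n^{O(1)}$ a two-player EFG $\Gamma$ and a number $\eps\ge n^{-O(1)}$ with the following properties.
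\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2pc]
\item $\Gamma$ has perfect recall and two actions at each infoset, and each player moves $O(1)$ times. Payoffs lie in $[0,1]$, and all payoffs and chance probabilities have $O(\log n)$ bits.
\item From every $\eps$-well-supported NFCE of $\Gamma$ of the form~\eqref{eq:mixture} with $T\le 2^n$ components, a solution of the instance can be computed in time polynomial in $n$ and the length of the equilibrium.
\end{enumerate}
\end{theorem}

An equilibrium with more than $2^n$ components is so long that exhaustive search solves the instance in time polynomial in its length. This removes the bound on $T$.

\begin{corollary}[\PPAD-completeness]\label{cor:complete}
Computing an NFCE of an extensive-form game with perfect recall is \PPAD-complete, whether it is output as a list of pure profiles or in the form~\eqref{eq:mixture}. For some constant $c$, so is computing an $N^{-c}$-well-supported NFCE. Hardness holds for two-player games with two actions at each infoset, constant horizon, and payoffs in $[0,1]$.
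\end{corollary}

Both statements are proved in Appendix~\ref{app:main}. In particular, unless $\PPAD=\textsf{FP}$, no polynomial-time algorithm finds an NFCE, and well-supported NFCEs have no fully polynomial-time approximation scheme. This contrasts with trigger and linear deviations, for which exact equilibria can be found in polynomial time~\cite{HvS08,FP24}.

\paragraph{Overview of techniques}
By Lemma~\ref{lem:game}, each clean run of a recommended strategy spells out the features of one state. By Lemma~\ref{lem:sketch}, that state is a response to the conditional distribution of the opponent's states. So the states used in an equilibrium form a self-supporting set. Carath\'eodory's theorem shrinks this set to $2(m+1)$ states per component, and then Theorem~\ref{thm:collapse} applies. Some component of some player puts most of its mass on a box of solutions, and we find a point of that box by computing medians from its expected report.

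\section{Conclusion}

Finding a normal-form correlated equilibrium of a two-player extensive-form game is as hard as finding a Nash equilibrium, however large a support is allowed. Our proof uses the incentive constraints of recommendations whose probability may be extremely small. It therefore does not address approximate equilibria with small average regret and unrestricted support, or equilibria given only by a sampling procedure. It also uses chance moves and several moves per player, which leaves open the unrestricted problem for games without chance and for Bayesian games.

\begin{thebibliography}{99}\small

\bibitem{ADFGSZ26a} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

\bibitem{ADFGSZ26b} I.~Anagnostides, C.~Daskalakis, G.~Farina, N.~Golowich, T.~Sandholm, and B.~H. Zhang. The complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, version of November 2026.

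\bibitem{Aum74} R.~J. Aumann. Subjectivity and correlation in randomized strategies. \emph{Journal of Mathematical Economics}, 1(1), 1974.

\bibitem{BJMSY22} Y.~Bai, C.~Jin, S.~Mei, Z.~Song, and T.~Yu. Efficient Phi-regret minimization in extensive-form games via online mirror descent. In \emph{NeurIPS}, 2022.

\bibitem{CMFG20} A.~Celli, A.~Marchesi, G.~Farina, and N.~Gatti. No-regret learning dynamics for extensive-form correlated equilibrium. In \emph{NeurIPS}, 2020.

\bibitem{CDT09} X.~Chen, X.~Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{Journal of the ACM}, 56(3), 2009.

\bibitem{CHPS25} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509, 2025.

\bibitem{CHPS26} V.~Cheval, F.~Horn, S.~Paul, and M.~Shirmohammadi. Computing normal-form correlated equilibria in extensive-form games is in PPAD. arXiv:2611.34897, 2026.

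\bibitem{CM05a} G.~Cormode and S.~Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. \emph{ACM Transactions on Database Systems}, 30(1), 2005.

\bibitem{CM05b} G.~Cormode and S.~Muthukrishnan. An improved data stream summary: The count-min sketch and its applications. \emph{Journal of Algorithms}, 55(1), 2005.

\bibitem{DDFG24} Y.~Dagan, C.~Daskalakis, M.~Fishelson, and N.~Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In \emph{STOC}, 2024.

\bibitem{DGP09} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM Journal on Computing}, 39(1), 2009.

\bibitem{DFHM22} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. In \emph{FOCS}, 2022.

\bibitem{FP23} G.~Farina and C.~Pipis. Polynomial-time linear-swap regret minimization in imperfect-information sequential games. In \emph{NeurIPS}, 2023.

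\bibitem{FP24} G.~Farina and C.~Pipis. Polynomial-time computation of exact $\Phi$-equilibria in polyhedral games. In \emph{NeurIPS}, 2024.

\bibitem{FGK23} D.~J. Foster, N.~Golowich, and S.~M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. In \emph{ICML}, 2023.

\bibitem{GM07} S.~Ganguly and A.~Majumder. CR-precis: A deterministic summary structure for update data streams. In \emph{ESCAPE}, 2007.

\bibitem{HM85} D.~S. Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM}, 32(1), 1985.

\bibitem{HvS08} W.~Huang and B.~von Stengel. Computing an extensive-form correlated equilibrium in polynomial time. In \emph{WINE}, 2008.

\bibitem{JLB15} A.~X. Jiang and K.~Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. \emph{Games and Economic Behavior}, 91, 2015.

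\bibitem{KMvS96} D.~Koller, N.~Megiddo, and B.~von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games and Economic Behavior}, 14(2), 1996.

\bibitem{MS89} D.~Monderer and D.~Samet. Approximating common knowledge with common beliefs. \emph{Games and Economic Behavior}, 1(2), 1989.

\bibitem{PR08} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem{PR24a} B.~Peng and A.~Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In \emph{STOC}, 2024.

\bibitem{PR24b} B.~Peng and A.~Rubinstein. The complexity of approximate (coarse) correlated equilibrium for incomplete information games. In \emph{COLT}, 2024.

\bibitem{Vol99} H.~Vollmer. \emph{Introduction to Circuit Complexity}. Springer, 1999.

\bibitem{vSF08} B.~von Stengel and F.~Forges. Extensive-form correlated equilibrium: Definition and computational complexity. \emph{Mathematics of Operations Research}, 33(4), 2008.

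\bibitem{ZAFS24} B.~H. Zhang, I.~Anagnostides, G.~Farina, and T.~Sandholm. Efficient $\Phi$-regret minimization with low-degree swap deviations in extensive-form games. In \emph{NeurIPS}, 2024.

\bibitem{ZNL18} L.~Zhang, G.~Naitzat, and L.-H. Lim. Tropical geometry of deep neural networks. In \emph{ICML}, 2018.

\end{thebibliography}

\appendix

\section{Technical tools}
\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:direction}]
Let $x$ be the assignment read from $z$, and let $\norm{z'-z}\le B/16$. Then $x_i=0$ implies $z'_i\le 3B/16$, and $x_i=1$ implies $z'_i\ge 13B/16$. All thresholds in the definition of $g$ lie strictly between these two values.

Consider a violated gate. If its inputs require $x_j=1$ for an output $j$ but $x_j\ne1$, then $z_j<7B/8$ and $g_j(z')=+1$, which is (up). If they require $x_j=0$ but $x_j\ne0$, then $z_j>B/8$ and $g_j(z')=-1$, which is (down).

The remaining case is a gate $\mathrm{PURIFY}(i;j,j')$ with $x_j=x_{j'}=\bot$, so that $z_j$ and $z_{j'}$ lie strictly between $B/8$ and $7B/8$. If $z_i\ge B/2$, then $z'_i\ge 7B/16>3B/8$, and (up) holds for $j$. Otherwise $z'_i<9B/16<5B/8$, and (down) holds for $j'$.
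\end{proof}

\paragraph{Shallow circuits}
We use the standard fact~\cite{Vol99} that comparison and subtraction of two binary integers, and addition of polynomially many binary integers, have polynomial-time constructible majority circuits of constant depth and polynomial size. Three further operations follow.
\begin{itemize}[leftmargin=1.5pc]
\item A table of polynomial length can be read at a computed index, by comparing the index with all positions in parallel.
\item The smallest or largest marked entry of a list of polynomial length can be selected, by comparing all pairs.
\item A binary integer can be reduced modulo a fixed prime $\rho$ of polynomial magnitude. Add the constants $2^e\bmod\rho$ over its nonzero bits $e$, and look the sum up in a table.
\end{itemize}

Each output of a shallow circuit can be written as a formula of the shape used in Section~\ref{sec:game}. Padding with constant inputs turns every AND, OR and majority gate into a majority gate of one common odd fan-in $w$. Negation commutes with such a gate, so all negations can be moved to the inputs. A short path can be lengthened by taking the majority of $w$ copies of a wire. Unfolding then gives a complete tree with $w^h=K^{O(1)}$ leaves. In a clean run, the negation of $p_i>\theta_{r,a}$ is $\theta_{r,a}>p_i$.

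\section{Proofs for Section~\ref{sec:collapse}}
\label{app:collapse}

We use two immediate consequences of Definition~\ref{def:response}. First, by~\eqref{eq:y},
\begin{equation}\label{eq:onestep}
\norm{y_k(s)-q_k(s)}\le 1\qquad\text{for all }s\in S,\ k\in[K].
\end{equation}
Second, if $k\in[K]$ and $u_k(s)<B$, then the first case of~\eqref{eq:u} applies. Together with (S3), this gives
\begin{equation}\label{eq:alive}
t_k(s)\le u_k(s)+1,\qquad \nu_s(W_k(s))\ge 1-\Lambda_k,\qquad \norm{q_i(s)-c_i(s)}\le R\ \text{ for all }i\le k .
\end{equation}
The last two statements in~\eqref{eq:alive} also hold, trivially, for $k=0$.

\subsection{Proof of Lemma~\ref{lem:closure}}

There is nothing to prove for $k=0$. Let $k\ge1$, suppose that $u_k(s')<B$, and let $s''\in S\cap W_k(s')$. By~\eqref{eq:alive},
\[
u_k(s'')\le t_k(s')\le u_k(s')+1 .
\]
For $i\le k$ we have $y_i(s'')\in\cB_i(s')$. So (S2), \eqref{eq:alive} and~\eqref{eq:onestep} give
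\[
\norm{y_i(s'')-y_i(s')}\le\norm{y_i(s'')-c_i(s')}+\norm{c_i(s')-q_i(s')}+\norm{q_i(s')-y_i(s')}\le\Delta+R+1\le2\Delta .
\]
Every state of $S_k(s)$ is reached from $s$ in fewer than $|S|\le R$ steps. Since $u_k(s)=0$ and $R<B$, induction along such a path shows that after $e$ steps the counter $u_k$ is at most $e<B$, and each $y_i$ with $i\le k$ has moved by at most $2e\Delta$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}

Write $S'$ for the set $S_{k-1}(s)$ in the statement. From here on, $s$ denotes a variable element of $S'$. By the definition of $S'$ and by Lemma~\ref{lem:closure},
\begin{equation}\label{eq:closed}
S\cap W_{k-1}(s)\subseteq S'\quad\text{and}\quad u_{k-1}(s)<B\qquad\text{for all }s\in S'.
\end{equation}

\paragraph{Step 1: A cluster}
For $s\in S'$, define
\[
E(s)=\{s'\in S\cap W_{k-1}(s):\ y_{k,j}(s')\le q_{k,j}(s)\text{ for all }j\in[D]\}\ \subseteq\ S'.
\]
The witness $\nu_s$ is supported on $S$. By~\eqref{eq:alive} at level $k-1$, (S4), and a union bound over $j$,
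\begin{equation}\label{eq:mass}
\nu_s(E(s))\ge 1-\Lambda_{k-1}-D\lambda=1-\Lambda_k+\lambda\ge 3/4 .
\end{equation}
Form the directed graph on $S'$ with an edge from $s$ to every element of $E(s)$. Let $C$ be a strongly connected component with no outgoing edges. Then $E(s)$ is a nonempty subset of $C$ for every $s\in C$.

By~\eqref{eq:onestep}, each coordinate of $y_k$ increases by at most $1$ along an edge. Any two states of $C$ are joined in both directions by paths of at most $R-1$ edges. Hence the smallest box $Z\subseteq\G^D$ that contains $y_k(C)$ has diameter at most $R-1$. For $s\in C$, \eqref{eq:mass} gives $\nu_s(y_k\in Z)\ge3/4$, and then (S1) gives $c_k(s)\in Z$.

\paragraph{Step 2: The cluster is settled}
Let $u^\star=\max_{s\in C}u_k(s)$, and take any $s\in C$. Since $c_k(s)\in Z$, (S2) gives $Z\subseteq\cB_k(s)$. Also $E(s)\subseteq C\cap V_{k-1}(s)$. Therefore
\[
E(s)\subseteq V_k(s)\cap\{u_k\le u^\star\}.
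\]
By~\eqref{eq:mass} and (S3), we get $t_k(s)\le u^\star<\infty$.

For $i<k$ we have $\norm{q_i(s)-c_i(s)}\le R$ by~\eqref{eq:closed} and~\eqref{eq:alive}. The same holds for $i=k$, because $c_k(s)$ and $y_k(s)$ both lie in $Z$ and $q_k(s)$ is within $1$ of $y_k(s)$. So the first case of~\eqref{eq:u} applies, and $u_k(s)\le\max\{u^\star-1,0\}$. Maximizing over $s\in C$ shows that $u^\star=0$. Thus every state of $C$ is $k$-settled.

\paragraph{Step 3: No coordinate is pushed up}
The conclusion of Theorem~\ref{thm:collapse} fails, and $\nu_s(y_k\in Z)\ge3/4$ for $s\in C$. So $Z$ contains a point $z$ that is not a solution. Let $j$ be the coordinate given by Lemma~\ref{lem:direction}. For all $s\in C$ we have $\norm{q_k(s)-z}\le R\le B/16$.

Suppose that (up) holds. Then every $s\in C$ has $g_j(q_k(s))=+1$ and $q_{k,j}(s)<15B/16<B$. Since $s$ is $k$-settled, \eqref{eq:y} gives $y_{k,j}(s)=q_{k,j}(s)+1$. Every $s'\in E(s)$ then satisfies $y_{k,j}(s')<y_{k,j}(s)$. This is impossible when $s$ minimizes $y_{k,j}$ over $C$. Hence (down) holds.

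\paragraph{Step 4: The highest state is settled and far away}
Let $s^0$ be any state of $C$, and let $s^1$ maximize $y_{k,j}$ over all of $S'$. Then
\[
y_{k,j}(s^1)\ge y_{k,j}(s^0)\ge z_j-R>B/8-R>0 .
\]
If $q_{k,j}(s^1)>0$, then by (S4) some state of $S\cap W_{k-1}(s^1)$ has $y_{k,j}\ge q_{k,j}(s^1)$, and this state lies in $S'$ by~\eqref{eq:closed}. So in all cases $y_{k,j}(s^1)\ge q_{k,j}(s^1)$. It follows that
\[
y_{k,j}(s^1)>\max\{q_{k,j}(s^1)-1,0\},
\]
so the first case of~\eqref{eq:y} applies to $s^1$. That is, $s^1$ is $k$-settled and $g_j(q_k(s^1))=+1$. By (down), $\norm{q_k(s^1)-z}>B/16$. Finally, $\norm{y_k(s^1)-q_k(s^1)}\le1$ and $\norm{y_k(s^0)-z}\le R-1$, so $\norm{y_k(s^1)-y_k(s^0)}>B/16-R$. \qed

\subsection{Proof of Theorem~\ref{thm:collapse}}

Suppose that the conclusion fails. We label a complete binary tree of depth $K$ by states of $S$, so that the labels at depth $k$ are $k$-settled. The root gets any state, since all states are $0$-settled. If a node at depth $k-1$ has label $s$, its two children get the states $s^0,s^1\in S_{k-1}(s)$ from Lemma~\ref{lem:split}.

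Take two different leaves, and let $k\ge1$ be the first depth at which their ancestors differ. The points $y_k$ of these two ancestors are more than $B/16-R\ge 4KR\Delta-R$ apart. By Lemma~\ref{lem:closure}, each later step down the tree moves $y_k$ by at most $2R\Delta$. So the points $y_k$ of the two leaves are more than
\[
4KR\Delta-R-4(K-1)R\Delta>0
\]
apart. The leaves thus carry $2^K$ distinct states, which contradicts $|S|\le 2^{K-1}$. \qed

\section{Proof of Lemma~\ref{lem:sketch}}
\label{app:sketch}

Let $\delta=\lambda/(3(b+1)^2)$, $Q=16/\delta$, and $L=(KD+2)b$. Note that $1/\delta$ is an integer of size $K^{O(1)}$. A \emph{register} is any of the $K(D+1)$ integers $y_{k,j}$ and $u_k$ that make up a state. A \emph{dyadic interval} is a set $\{v\in\G:\lfloor v/2^e\rfloor=x\}$ with $0\le e\le b$ and $0\le x<2^{b-e}$.

\subsection{Features}

For a shift $a\in\{0,\dots,KD\}$ and an integer $v$, let $\cell_a(v)=\lfloor(v+4Ra)/\Delta\rfloor$. We apply this map to vectors coordinatewise. It sends $\G$ into $\G$. A \emph{key} is a function of the state of the form
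\[
\psi=\big(\cell_a(y_1),\dots,\cell_a(y_k),\ \lfloor v/2^e\rfloor,\ \lfloor v'/2^{e'}\rfloor\big),
\]
where $a$ is a shift, $0\le k\le K$, $v$ and $v'$ are registers, and $0\le e,e'\le b$. We write each entry with $b$ bits and read the concatenation as an integer below $2^L$. Taking $k=0$ and $e'=b$ gives a key that records only $\lfloor v/2^e\rfloor$.

Let $P$ be the set of the first $8L/\delta$ primes. For every key $\psi$, prime $\rho\in P$, residue $0\le\zeta<\rho$, and position $\iota\in[L]$, we include the features
\[
\mathbf 1\{\psi\equiv\zeta \bmod\rho\}\qquad\text{and}\qquad\mathbf 1\{\psi\equiv\zeta\bmod\rho\text{ and bit $\iota$ of $\psi$ is }1\}.
\]
Their number $m$ is $K^{O(1)}$, and a shallow circuit computes them from the state. Denote the corresponding entries of $\hat p$ by $\hat p[\psi,\rho,\zeta]$ and $\hat p[\psi,\rho,\zeta,\iota]$. For the analysis, fix $\nu$ with $\norm{\hat p-\E_\nu f}\le 2/Q=\delta/8$.

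\subsection{Queries}

Two distinct integers in $[0,2^L)$ are congruent modulo fewer than $L$ primes. Hence, for every key $\psi$ and every $0\le x<2^L$,
\begin{equation}\label{eq:collision}
\frac1{|P|}\sum_{\rho\in P}\nu(\psi\ne x,\ \psi\equiv x\bmod\rho)\le\frac{L}{|P|}=\frac\delta8 .
\end{equation}

\paragraph{Probabilities of single values}
By~\eqref{eq:collision}, the average of $\hat p[\psi,\rho,x\bmod\rho]$ over $\rho\in P$ is within $\delta/4$ of $\nu(\psi=x)$.

\paragraph{Probabilities of ranges}
A \emph{segment} is a set $\{0,\dots,t\}$ or $\{t,\dots,B\}$ with $t\in\G$. It is a disjoint union of at most $b+1$ dyadic intervals. These are $\{t\}$ and, for each bit of $t$ that equals $1$ (respectively $0$), the integers that agree with $t$ above that bit and differ from $t$ at that bit. For segments $I,I'$ and vectors $x_1,\dots,x_k\in\G^D$, the event
\begin{equation}\label{eq:range}
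\{\cell_a(y_i)=x_i\text{ for all }i\le k\}\cap\{v\in I\}\cap\{v'\in I'\}
\end{equation}
is thus a disjoint union of at most $(b+1)^2$ events of the form $\{\psi=x\}$. We define its \emph{estimate} to be the sum of the estimates of these events. The error is at most $(b+1)^2\delta=\lambda/3$. Since $\G$ is a segment and $k=0$ is allowed, any of the three conditions in~\eqref{eq:range} can be omitted.

\paragraph{Frequent values}
Fix a key $\psi$. For each pair $(\rho,\zeta)$, list the integer whose bit $\iota$ is $1$ exactly when $\hat p[\psi,\rho,\zeta,\iota]\ge\delta/2$. This list contains every $x$ with $\nu(\psi=x)\ge\delta$. Indeed, choose a prime $\rho$ whose term in~\eqref{eq:collision} is at most $\delta/8$, and let $\zeta=x\bmod\rho$. Then $\hat p[\psi,\rho,\zeta,\iota]\ge7\delta/8$ if bit $\iota$ of $x$ is $1$, and $\hat p[\psi,\rho,\zeta,\iota]\le\delta/4$ otherwise.

\paragraph{Nets}
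Fix a register $v$, and form these lists for the keys $\lfloor v/2^e\rfloor$ with $1\le e\le b$. Ignore entries that are not possible values of the key. We obtain $K^{O(1)}$ dyadic intervals, among them every dyadic interval $J$ with $|J|\ge2$ and $\nu(v\in J)\ge\delta$. The \emph{net} of $v$ consists of $0$, $B$, and the endpoints of the two halves of every listed interval. It has the following property:
\begin{equation}\label{eq:net}
\text{if an interval $I\subseteq\G$ contains no net point, then }\nu(v\in I)<\delta\le\lambda/3 .
\end{equation}
To see this, suppose that $\nu(v\in I)\ge\delta$. Let $J$ be the smallest dyadic interval with $|J|\ge2$ that contains $I$. Then $J$ is listed. If $I$ meets both halves of $J$, then it contains the last point of the left half. Otherwise $I$ lies in one half. By minimality that half is a single point, which is in the net.

\subsection{Computing a summary}

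\paragraph{Medians}
Let $c_{k,j}$ be the smallest net point $t$ of $y_{k,j}$ for which the estimate of $\{y_{k,j}\le t\}$ is at least $1/2$, or $0$ if there is none. Suppose that $\nu(y_{k,j}\in I)\ge3/4$ for an interval $I\subseteq\G$. By~\eqref{eq:net}, the largest net point that is at most $\max I$ has estimate at least $3/4-2\lambda/3\ge1/2$. Every net point below $\min I$ has estimate at most $1/4+\lambda/3<1/2$. So $c_{k,j}\in I$, which is (S1).

\paragraph{Boxes}
For an integer $c$, the map $\cell_a$ is constant on $[c-R,c+R]$ unless the interval $(c-R+4Ra,\,c+R+4Ra]$ contains a multiple of $\Delta$. For the $KD+1$ shifts, these intervals are disjoint and lie in one interval of length $4RKD+2R<\Delta$. So each of the $KD$ numbers $c_{k,j}$ rules out at most one shift. Let $a$ be the first shift that is not ruled out, and put
\[
\cB_k=\{z\in\Z^D:\cell_a(z)=\cell_a(c_k)\}.
\]
This gives (S2). With this choice, the events $V_k\cap\{u_k\le t\}$ and $W_{k-1}\cap\{y_{k,j}\ge t\}$ have the form~\eqref{eq:range}.

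\paragraph{Counter thresholds}
Let $t_k$ be the smallest net point $t$ of $u_k$ for which the estimate of $V_k\cap\{u_k\le t\}$ is at least $1-\Lambda_k+\lambda/3$, or $\infty$ if there is none. If $t_k<\infty$, then $\nu(W_k)\ge1-\Lambda_k$. Now suppose that $\nu(V_k\cap\{u_k\le t\})\ge1-\Lambda_k+\lambda$ for some $t\in\G$, and let $t'$ be the largest net point that is at most $t$. By~\eqref{eq:net}, replacing $t$ by $t'$ loses at most $\lambda/3$ of probability. Estimation loses at most another $\lambda/3$. Hence $t_k\le t'\le t$, which completes (S3).

\paragraph{Upper quantiles}
Let $q_{k,j}$ be the largest net point $t$ of $y_{k,j}$ for which the estimate of $W_{k-1}\cap\{y_{k,j}\ge t\}$ exceeds $\lambda/3$, or $0$ if there is none. If $q_{k,j}>0$, then this event has positive probability at $t=q_{k,j}$, which is the second part of (S4). The first part is trivial if $q_{k,j}=B$. Otherwise let $t'$ be the smallest net point above $q_{k,j}$. Its estimate is at most $\lambda/3$, so by~\eqref{eq:net},
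\[
\nu(W_{k-1}\cap\{y_{k,j}>q_{k,j}\})\le\nu(q_{k,j}<y_{k,j}<t')+\nu(W_{k-1}\cap\{y_{k,j}\ge t'\})\le\frac\lambda3+\frac{2\lambda}3=\lambda .
\]

\paragraph{The circuit}
Define $A(\hat p)$ from these data by~\eqref{eq:u} and~\eqref{eq:y}. All steps are defined for every input $\hat p$, and we have shown that $A(\hat p)$ is a response to $\nu$ when $\hat p$ is accurate. The computation has eight stages: nets, medians, the shift, counter thresholds, upper quantiles, counters, points, and features. Each quantity depends only on the input and on earlier stages. It is obtained from them by a constant number of rounds of the operations listed in Appendix~\ref{appendix-tools-ref}, with $K^{O(1)}$ operations in each round. Estimates are stored as integer multiples of $1/(Q|P|)$, so comparing one with a rational constant is a comparison with a precomputed integer. The circuit is therefore shallow. \qed

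\section{Proofs for Section~\ref{sec:hardness}}

\subsection{Proof of Lemma~\ref{lem:game}}
\label{app:game}

For real numbers $x,x'$ and $\kappa>0$,
\begin{equation}\label{eq:clip}
\max\{x+\kappa,x'\}-\max\{x,x'+\kappa\}=\begin{cases}\kappa&\text{if }x-x'\ge\kappa,\\-\kappa&\text{if }x'-x\ge\kappa.\end{cases}
\end{equation}
Let $r$ be clean for $p$, and let $\varphi$ be a subformula of $\varphi_{r,i}$ of height $d$. Put $\chi(\varphi)=1$ if $\varphi$ is true at $p$ and $\chi(\varphi)=-1$ otherwise. We claim that
\begin{equation}\label{eq:gap}
\mathrm{val}_p(\Yes(\varphi))-\mathrm{val}_p(\No(\varphi))=\kappa_d\,\chi(\varphi).
\end{equation}
By~\eqref{eq:gadget} and~\eqref{eq:clip}, it suffices to show that $\mathrm{val}_p(X_\varphi)-\mathrm{val}_p(X'_\varphi)$ has sign $\chi(\varphi)$ and absolute value at least $\kappa_d$. For a comparison ``$\xi>\xi'$'', this difference is $(\xi-\xi')/m$, and cleanness gives $|\xi-\xi'|/m\ge\kappa_0$. For the majority of $\varphi_1,\dots,\varphi_w$, the difference is, by induction,
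\[
\frac{\kappa_{d-1}}{w}\sum_{e=1}^w\chi(\varphi_e)=\kappa_d\sum_{e=1}^w\chi(\varphi_e).
\]
The sum is an odd integer of sign $\chi(\varphi)$. This proves~\eqref{eq:gap}.

The opponent's question is uniform, and it is independent of the opponent's strategy and of the player's own chance moves. So a leaf that polls $i'$ earns its extra point with probability $p_{i'}/m$. The largest expected score that the player can obtain in a task is therefore its value $\mathrm{val}_p$.

Suppose that $\sigma(r,i)\ne f_i(A(\hat p^{\,r}))$. Change $\sigma$ only on question $(r,i)$, by giving the other answer and then playing optimally. By~\eqref{eq:gap}, the expected score on this question rises by at least $\kappa_h$. The question has probability $1/(mM)$ and the payoff is half the score, so the expected payoff rises by at least $\kappa_h/(2mM)=2\eps$. This contradicts the assumption on $\sigma$. \qed

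\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:complete}}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $K=c_0n$ for an absolute integer constant $c_0\ge2$. Since $m\le K^{O(1)}$ with an absolute exponent, we can choose $c_0$ so that for all $n$,
\begin{equation}\label{eq:K}
2^{n+1}(m+1)\le 2^{K-1}=R .
\end{equation}
Let $\Gamma$ be the game of Section~\ref{sec:game}, and let $\eps=\kappa_h/(4mM)\ge n^{-O(1)}$. The chance probabilities are $1/(mM)$ and $1/w$, and all payoffs are multiples of $\kappa_h/2$. The other claims in (a) were noted in Section~\ref{sec:game}.

For (b), let $\mu=\sum_{\ell=1}^T\alpha_\ell\,\pi_1^\ell\otimes\pi_2^\ell$ be an $\eps$-well-supported NFCE with $T\le2^n$. We treat the two players' sets of pure strategies as disjoint. Let $\bar\beta_j^\ell=\E_{\sigma\sim\pi_j^\ell}\,\beta(\sigma)$ be the expected report of player $j$ in component $\ell$.

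\paragraph{From strategies to states}
Let $\sigma$ be a pure strategy of player $j$ that is recommended with positive probability. Given $\sigma$, the opponent's strategy has distribution $\sum_\ell\omega_\ell(\sigma)\pi_{-j}^\ell$, where $\omega(\sigma)$ is the probability vector proportional to $(\alpha_\ell\pi_j^\ell(\sigma))_\ell$. The opponent's expected report is then
\[
p(\sigma)=\sum_{\ell}\omega_\ell(\sigma)\,\bar\beta_{-j}^\ell .
\]
For each run $r$ that is clean for $p(\sigma)$, let $\hat p^{\,r}(\sigma)$ be the rounding~\eqref{eq:round} of $p(\sigma)$, and define the state $s(\sigma,r)=A(\hat p^{\,r}(\sigma))$. By Lemma~\ref{lem:game}, $\sigma(r,i)=f_i(s(\sigma,r))$ for all $i$.

Every strategy in the support of $\pi_j^\ell$ is recommended with positive probability. Let $\eta_j^\ell$ be the distribution of $s(\sigma,r)$ when $\sigma\sim\pi_j^\ell$ and $r$ is uniform among the runs that are clean for $p(\sigma)$. At most a fraction $1/Q$ of the runs are not clean, so
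\begin{equation}\label{eq:report}
\norm{\E_{\eta_j^\ell}f-\bar\beta_j^\ell}\le 1/Q .
\end{equation}

\paragraph{A small self-supporting set}
By Carath\'eodory's theorem, there is a distribution $\tilde\eta_j^\ell$ on at most $m+1$ states from the support of $\eta_j^\ell$ that has the same expected features. It also satisfies~\eqref{eq:report}. Let $S$ be the union of the supports of all the $\tilde\eta_j^\ell$. By~\eqref{eq:K}, $|S|\le 2T(m+1)\le R$.

For each $s\in S$, fix a player $j$, a recommended strategy $\sigma$ of that player, and a clean run $r$ such that $s=s(\sigma,r)$. Define
\[
\nu_s=\sum_\ell\omega_\ell(\sigma)\,\tilde\eta_{-j}^\ell .
\]
This distribution is supported on $S$. By~\eqref{eq:report},
\[
\norm{\hat p^{\,r}(\sigma)-\E_{\nu_s}f}\le\norm{\hat p^{\,r}(\sigma)-p(\sigma)}+\norm{p(\sigma)-\E_{\nu_s}f}\le 2/Q .
\]
By Lemma~\ref{lem:sketch}, $s$ is a response to $\nu_s$. So $S$ is self-supporting with witnesses $\nu_s$.

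\paragraph{Decoding}
Theorem~\ref{thm:collapse} gives $s\in S$, $k\in[K]$, and a box $Z$ of solutions with $\nu_s(y_k\in Z)\ge3/4$. Since $\nu_s$ is a mixture of the distributions $\tilde\eta_j^\ell$, one of these satisfies $\tilde\eta_j^\ell(y_k\in Z)\ge3/4$. Let $\hat p$ be the corresponding vector $\bar\beta_j^\ell$, rounded down to multiples of $1/Q$. By~\eqref{eq:report}, $\hat p$ is within $2/Q$ of the expected features of $\tilde\eta_j^\ell$. Lemma~\ref{lem:sketch} and (S1), applied to each side of $Z$, give $c_k(\hat p)\in Z$.

The decoder computes $c_k(\hat p)$ in this way for all $2TK$ choices of $(j,\ell,k)$, and outputs the assignment read from one that is a solution. It needs only the vectors $\bar\beta_j^\ell$, whose entries are averages of action probabilities listed in the equilibrium. It therefore runs in polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
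An exact NFCE given as a list of pure profiles solves every problem in the statement, so membership follows from~\cite[Theorem 1]{CHPS26}.

For hardness, apply Theorem~\ref{thm:main} with $n=D$. The game has size $N\ge n$, so $N^{-c}\le\eps$ for a suitable absolute constant $c$. Suppose that we are given an $N^{-c}$-well-supported NFCE of the form~\eqref{eq:mixture}. This covers exact NFCEs and lists of pure profiles. If $T\le2^D$, Theorem~\ref{thm:main} yields a solution of the \PC\ instance. If $T>2^D$, we find one by checking all $3^D<T^2$ assignments. In both cases the time is polynomial in the lengths of the instance and of the equilibrium.
\end{proof}

\makeatletter
\def\@currentlabel{A}\label{appendix-tools-ref}
\makeatother

\end{document}
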